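\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[pdfborder={0 0 0}]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\hy}{\hat{y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
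\DeclareMathOperator{\Int}{int}
\numberwithin{equation}{section}

\begin{document}

\title{Robust Utility Maximization with L\'evy Processes\\ and Small Transaction Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the leading-order loss caused by a small proportional transaction cost $\eps$ for a logarithmic or power utility investor who trades several assets and knows only that the characteristics of the returns stay in a compact convex set of L\'evy triplets. We assume nondegenerate diffusion matrices, jumps with bounded second moments, a compact convex constraint that keeps the portfolio away from ruin, and a frictionless optimizer that is not buy-and-hold. The loss is asymptotically the value of a deterministic convex minimization problem, and the minimax identity holds at that order. The classical rate $\eps^{2/3}$ can fail: every exponent in $[1/2,2/3]$ occurs. For an optimizer in the interior of the constraint, we characterize when the rate is $\eps^{1/2}$, and we show that uncertainty over L\'evy laws alone always gives $\eps^{2/3}$.
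\end{abstract}

\section{Introduction}\label{se:intro}

This paper concerns the robust portfolio problem
\begin{equation}\label{eq:intro}
 \sup_{N}\inf_{P\in\fP}E^P[U(W_T^{N})]
\end{equation}
in a market with $d$ stocks where each purchase and each sale costs a fraction $\eps$ of the amount traded. The investor chooses the numbers $N$ of shares, and $U$ is a logarithmic or power utility. The class $\fP$ is that of Neufeld and Nutz~\cite{NN18}: the drift, volatility and jump measure of the returns may vary in any predictable way inside a convex set $\Theta$ of L\'evy triplets.

The case $\eps=0$ is solved in~\cite{NN18}. Let $g^\theta(y)$ be the certainty equivalent growth rate of the portfolio weights $y$ under the triplet $\theta$. It is optimal to keep the weights at the maximizer $\hy$ of $g=\inf_\theta g^\theta$, and the value would be the same if $\fP$ contained only L\'evy laws. Keeping the weights constant takes an infinite volume of trade, except in trivial cases. One would therefore like to know what the solution is worth, and how it should be implemented, when trading is costly. In a known diffusion model the loss is typically of order $\eps^{2/3}$, and it is tempting to evaluate the classical formula in the worst-case L\'evy model. We shall see that this can give the wrong constant and even the wrong exponent.

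Our first main result, Theorem~\ref{th:main}, identifies the loss. We assume that $\Theta$ is compact, with nondegenerate diffusion matrices and bounded second moments, that the weights are confined to a compact convex set $\sC$ with interior on which jumps cannot bring the investor close to ruin, and that $\hy$ is not a buy-and-hold portfolio. Then the loss in the growth rate is asymptotically equivalent to
\begin{equation}\label{eq:introLambda}
 \lambda(\eps)=\inf_{\varphi}\ \max_{\eta\in[-1,1]^d,\ \theta\in\Theta}
 \Big\{g(\hy)-g^\theta(\nabla\varphi(\eta))+\frac\eps2\tr\big(a^\theta\,\nabla^2\varphi(\eta)^{-1}\big)\Big\}.
\end{equation}
Here $a^\theta$ is the diffusion matrix of the weights at $\hy$ when there is no trading, and $\varphi$ ranges over smooth, strongly convex functions with gradient in $\sC$. This is a convex minimization problem. A near-minimizer gives an asymptotically optimal strategy, whose no-trade region is the image of the cube under $\nabla\varphi$. Moreover, interchanging $\sup$ and $\inf$ in~\eqref{eq:intro} does not change the loss at leading order. The theorem needs no smoothness of $g$. It allows binding constraints and stocks that are not held, and $\lambda$ need not behave like a power of $\eps$.

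Our second group of results evaluates~\eqref{eq:introLambda}. The loss always lies between the orders $\eps^{2/3}$ and $\eps^{1/2}$, and every intermediate exponent occurs. Suppose that $\hy$ is interior to $\sC$. Then the order is $\eps^{1/2}$ exactly when two triplets that are worst for $\hy$ favor opposite deviations from $\hy$, along a direction in which the weights fluctuate (Theorem~\ref{th:sqrt}). This happens, for instance, if doubt about a risk premium leads the investor to a market-neutral portfolio; there we obtain the constant in closed form. By contrast, for interior $\hy$ the loss over L\'evy laws alone is always of order $\eps^{2/3}$ (Theorem~\ref{th:levy}). A constant triplet lets the deviations from $\hy$ average out over time, whereas a varying triplet can penalize each of them. Thus the variability of the model, which has no effect when $\eps=0$, can account for the whole leading term when $\eps>0$.

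The proof passes from a local problem to the global one, and as in~\cite{NN18} an exponential martingale handles power utility. The main step is to write the local problem in the variable $\eta$, the position of a shadow price within the bid-ask spread. In this variable, choosing the triplet and choosing the shadow price become a single concave maximization. A separation argument turns the infimum in~\eqref{eq:introLambda} into a stationary diffusion on the cube, and this diffusion drives an almost worst-case model. No free boundary problem has to be solved, and no scaling of the no-trade region has to be guessed.

The rate $\eps^{2/3}$ for one stock in a known model goes back to~\cite{SS94,JS04}. Rogers~\cite{Ro04} explained it by balancing a displacement loss $\delta^2$ against a trading cost $\eps/\delta$. For several stocks with diffusion dynamics, Possama\"i, Soner and Touzi~\cite{PST15}, extending~\cite{ST13}, express the coefficient through a corrector equation. When $\Theta$ is a singleton, the expression in~\eqref{eq:introLambda} is, to leading order, the elliptic part of that equation after a Legendre transformation. Liu and Muhle-Karbe~\cite{LMK13} found that a binding constraint changes the rate to $\eps^{1/2}$ in the one-stock Black--Scholes model, because the displacement loss becomes linear. Their mechanism is the closest precedent for our square-root law, and their coefficient is a special case of Theorem~\ref{th:rates}. Recent work at a fixed cost level in a known model includes~\cite{JeSt26} on L\'evy markets and~\cite{Two26}, which treats two stocks and splits the loss into an exposure term and a curvature term.

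We use several established ideas. Shadow prices appear in~\cite{CK96,KMK10,CSZ13}, among many others. The duality between smooth test functions and occupation measures is that of~\cite{FV89,KS98}. Cai, Rosenbaum and Tankov~\cite{CRT17} apply occupation measures of the tracking error, rather than of a shadow price, to bound small-cost problems from below. Under model uncertainty, the frictionless theory has been extended in~\cite{BKN21,CN23}, and existence or duality with transaction costs is treated in~\cite{CR19} and, in discrete time, in~\cite{DTY20}. We are not aware of an earlier small-cost expansion for~\eqref{eq:intro} with several stocks.

Section~\ref{se:problem} sets up the problem and states the results. Section~\ref{se:local} studies the deterministic problem~\eqref{eq:introLambda}. Section~\ref{se:upper} bounds the loss from above by constructing strategies, and Section~\ref{se:lower} bounds it from below by constructing models.

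\section{The Optimization Problem}\label{se:problem}

\subsection{Setup for Model Uncertainty}

Let $X$ be the canonical process on the space of c\`adl\`ag paths in $\R^d$ that start at zero, with its natural filtration, and fix $T\in(0,\infty)$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, and $|\cdot|_1$, $|\cdot|_\infty$ for the usual norms on $\R^d$.

Let $\Theta$ be a nonempty set of L\'evy triplets $\theta=(b,c,F)$. All L\'evy measures will have a second moment, so we do not truncate the jumps, and $b$ is the drift rate. As in~\cite{NN18}, triplets converge if $b$ and $c$ converge and the finite measures $(|z|^2\wedge1)F(dz)$ converge weakly. We denote by $\fP$ the set of laws under which $X$ is a semimartingale with absolutely continuous characteristics whose densities $\theta_t$ lie in $\Theta$ almost everywhere. The L\'evy laws in $\fP$ form the set $\fP_L$.

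The portfolio weights will be confined to a set $\sC\subseteq\R^d$. The following conditions are assumed throughout.

\begin{assumption}\label{as}
\ 
\begin{enumerate}
\item $\Theta$ is convex and compact, each of its matrices $c$ is positive definite, and $\sup_{\Theta}\int|z|^2F(dz)<\infty$.
\item $\sC$ is convex and compact, contains $0$ and has nonempty interior.
\item There are a Borel set $J\subseteq(-1,\infty)^d$, containing $0$ and carrying every L\'evy measure in $\Theta$, and $\kappa>0$ such that
\[
 1+y^\top z\ \ge\ \kappa\Big(1+\sum_{i=1}^d|y_i|(1+z_i)\Big),\qquad y\in\sC,\ z\in J.
\]
\end{enumerate}
\end{assumption}

\begin{remark}
Condition (iii) says that a jump leaves a fixed fraction of the wealth and does not create unbounded leverage. It holds with $J=(-1,\infty)^d$ if $\sC\subseteq\{y\ge0,\ |y|_1\le r\}$ for some $r<1$. It also holds, with short sales and borrowing, if $J$ is bounded and $1+y^\top z$ has a positive lower bound. The jumps may have infinite variation. Pure-jump models are excluded by~(i).
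\end{remark}

\subsection{Utility and Trading Costs}

Fix $p<1$. Let $U(x)=x^p/p$ if $p\ne0$, and $U(x)=\log x$ if $p=0$. The stock prices are the stochastic exponentials $S^i=\cE(X^i)$. They are positive and have a version that does not depend on $P$, because this is true of the quadratic variation; see~\cite{NN14}.

A strategy is an adapted c\`adl\`ag process $N$ of finite variation in $\R^d$, with $N_{0-}=0$. It records the numbers of shares held. Given the initial cash $x_0>0$ and the cost $\eps>0$, its wealth and its weights are
\[
 W_t=W_t^N=x_0+\int_0^tN_{s-}^\top\,dS_s-\eps\sum_{i=1}^d\int_{[0,t]}S^i_s\,|dN^i_s|,
 \qquad \pi^i_t=\frac{N^i_tS^i_t}{W_t}.
\]
By integration by parts, $W$ is a pathwise function of $(N,S)$. Let $\cA^P_\eps$ be the set of strategies for the usual $P$-augmentation of the filtration such that $W>0$, $W_->0$ and $\pi\in\sC$ on $[0,T]$, $P$-a.s. Let $\cA_\eps$ be the set of processes that belong to $\cA^P_\eps$ for every $P\in\fP$. The lower and upper values are
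\[
 u_\eps=\sup_{N\in\cA_\eps}\inf_{P\in\fP}E^P[U(W^N_T)]
 \ \le\ 
 u^*_\eps=\inf_{P\in\fP}\sup_{N\in\cA^P_\eps}E^P[U(W^N_T)].
\]
Liquidation at time $T$ would multiply $W_T$ by $1-O(\eps)$ and would not affect any result below.

\subsection{Main Results}

For $\theta\in\Theta$ and $y\in\sC$, set
\[
 g^\theta(y)=y^\top b+\frac{p-1}2\,y^\top cy+\int\big[U(1+y^\top z)-U(1)-y^\top z\big]F(dz),
\]
and let $g=\min_\theta g^\theta$ and $g^*=\max_\sC g$. By~\cite[Theorems~2.4 and~2.5]{NN18}, the frictionless value is $U(x_0e^{Tg^*})$, and there is a saddle point $(\hat\theta,\hy)$:
\begin{equation}\label{eq:saddle}
 g^{\hat\theta}(y)\le g^*\le g^\theta(\hy),\qquad y\in\sC,\ \theta\in\Theta.
\end{equation}
The point $\hy$ is unique, since $g$ is strictly concave. We define the losses $\ell(\eps)\ge\ell^*(\eps)$ by
\[
 u_\eps=U\big(x_0e^{T(g^*-\ell(\eps))}\big),\qquad u^*_\eps=U\big(x_0e^{T(g^*-\ell^*(\eps))}\big).
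\]
We also write
\[
 f^\theta=g^*-g^\theta,\qquad f=g^*-g,\qquad \Theta^*=\{\theta\in\Theta:\,g^\theta(\hy)=g^*\},
\]
\[
 \Pi(y)=\diag(y)-yy^\top,\qquad \Pi=\Pi(\hy),\qquad a^\theta=\Pi c\Pi .
\]
The matrix $\Pi$ is the sensitivity of the weights to the returns. It is invertible if and only if $\hy$ has a nonzero position in each stock and in cash. It vanishes if and only if $\hy\in\{0,e_1,\dots,e_d\}$. In that case buying and holding loses $O(\eps)$, so \emph{we assume $\Pi\ne0$ from now on.}

\begin{definition}
Let $K=[-1,1]^d$. Let $\Phi_0$ be the set of $\varphi\in C^2(\R^d)$ whose Hessian is positive definite on $K$, and let $\Phi=\{\varphi\in\Phi_0:\nabla\varphi(K)\subseteq\sC\}$. We define
\[
 H_\eps(\varphi)=\max_{\eta\in K,\,\theta\in\Theta}\Big\{f^\theta(\nabla\varphi(\eta))+\frac\eps2\tr\big(a^\theta\,\nabla^2\varphi(\eta)^{-1}\big)\Big\},
 \qquad
 \lambda(\eps)=\inf_{\varphi\in\Phi}H_\eps(\varphi).
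\]
\end{definition}

The functional $H_\eps$ is convex, since $f^\theta$ and matrix inversion are. Below, $\sim$ means that the ratio tends to one as $\eps\downarrow0$, and $\asymp$ that it stays between two positive constants.

\begin{theorem}[Leading-Order Loss]\label{th:main}
Let Assumption~\ref{as} hold and let $\Pi\neq0$.
\begin{enumerate}
\item We have $\ell(\eps)\sim\ell^*(\eps)\sim\lambda(\eps)$.
\item There exist $\varphi_\eps\in\Phi$ with $H_\eps(\varphi_\eps)\sim\lambda(\eps)$ and $\nabla^2\varphi_\eps\ge\eps^{3/4}I$ on $K$. Given any such family, consider the following strategy. Start with the weights $\nabla\varphi_\eps(0)$, and do not trade while the weights are in $\nabla\varphi_\eps(\Int K)$. When they reach a point $y$ outside this set, move them to $\nabla\varphi_\eps(\eta)$, where $\eta$ maximizes $\eta^\top y-\varphi_\eps(\eta)$ over $(1-\sqrt\eps)K$. For small $\eps$, this strategy is in $\cA_\eps$, and
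\[
 \inf_{P\in\fP}E^P[U(W_T)]=U\big(x_0e^{T(g^*-\lambda(\eps)(1+o(1)))}\big).
\]
\end{enumerate}
\end{theorem}

The next two theorems describe $\lambda$ under the same assumptions.

\begin{theorem}[Rates]\label{th:rates}
\ 
\begin{enumerate}
\item There is $C$ such that $C^{-1}\eps^{2/3}\le\lambda(\eps)\le C\eps^{1/2}$ for $\eps\le1$. The limit $\lambda_*=\lim_{\eps\downarrow0}\lambda(\eps)/\sqrt\eps$ exists.
\item Let $\Pi$ be invertible, and let $\omega(\delta)$ be the infimum of $\max_Bf$ over all closed balls $B\subseteq\sC$ of radius $\delta$. Then
\[
 \lambda(\eps)\asymp\inf_{\delta>0}\{\omega(\delta)+\eps/\delta\}.
\]
\item If $d=1$, then $\lambda(\eps)$ is the unique solution $\lambda$ of
\[
 \int_\sC\ \min_{\theta\in\Theta}\frac{(\lambda-f^\theta(y))^+}{c}\,dy=\eps\,\hy^2(1-\hy)^2 .
\]
\item Let $\hy\in\Int\sC$. Suppose that $f(\hy+x)=\frac12x^\top Gx+o(|x|^2)$ for a matrix $G$, and that all $\theta\in\Theta^*$ have the same diffusion matrix. Then
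\[
 \lambda(\eps)\sim\eps^{2/3}\inf_{\psi\in\Phi_0}\max_{K}\Big\{\tfrac12\nabla\psi^\top G\,\nabla\psi+\tfrac12\tr\big(a^{\hat\theta}(\nabla^2\psi)^{-1}\big)\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Square-Root Law]\label{th:sqrt}
Let $\hy\in\Int\sC$.
\begin{enumerate}
\item We have
\begin{equation}\label{eq:star}
 \lambda_*=\inf_{\psi\in\Phi_0}\ \max_{\eta\in K,\,\theta\in\Theta^*}\Big\{-\nabla g^\theta(\hy)^\top\nabla\psi(\eta)+\tfrac12\tr\big(a^\theta\,\nabla^2\psi(\eta)^{-1}\big)\Big\}.
\end{equation}
\item We have $\lambda_*>0$ if and only if there are $\theta_+,\theta_-\in\Theta^*$ with
\[
 \nabla g^{\theta_+}(\hy)=-\nabla g^{\theta_-}(\hy)\notin\ker\Pi.
\]
\item Suppose that $\nabla g^\theta(\hy)=-s_\theta v$ for all $\theta\in\Theta^*$, where $s_\theta\in\R$, $|v|_\infty=1$ and $\Pi v\ne0$. Then
\[
 \lambda_*=\bigg(\int_\R\ \min_{\theta\in\Theta^*}\frac{(1-s_\theta x)^+}{v^\top a^\theta v}\,dx\bigg)^{-1/2},
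\]
where $\infty^{-1/2}=0$.
\end{enumerate}
\end{theorem}

Define $\ell_L$ and $\ell_L^*$ like $\ell$ and $\ell^*$, with the infimum taken over $\fP_L$. Without costs, this change does not affect the value~\cite[Remark~2.7]{NN18}.

\begin{theorem}[L\'evy Laws]\label{th:levy}
If $\hy\in\Int\sC$, then $\ell_L(\eps)\asymp\ell_L^*(\eps)\asymp\eps^{2/3}$.
\end{theorem}

Hence, if $\hy$ is interior and $\lambda(\eps)/\eps^{2/3}\to\infty$, L\'evy laws produce only a vanishing fraction of the worst-case loss.

\begin{example}[Market-Neutral Portfolios]
Let $v$ be a vector of factor loadings with $|v|_\infty=1$, and suppose that only the factor premium is uncertain:
\[
 \Theta=\{(b_0+tv,c,F):\,|t|\le s\}.
\]
Let $\hy$ maximize $g^{(b_0,c,F)}$ over $\{y\in\sC: v^\top y=0\}$. Assume that $\hy\in\Int\sC$ and that $x=(v_i\hy_i)_{i\le d}$ is nonzero. Then $\nabla g^{(b_0,c,F)}(\hy)=mv$ for some $m\in\R$. If $s>|m|$, then $\hy$ and the triplet with $t=-m$ satisfy~\eqref{eq:saddle}. Moreover, $\Theta^*=\Theta$ and $\Pi v=x$. Theorems~\ref{th:main} and~\ref{th:sqrt}(iii) give
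\[
 \ell(\eps)\sim\Big(\frac{s^2-m^2}{s}\;x^\top cx\;\eps\Big)^{1/2}.
\]
On the range $s>|m|$, neither the frictionless strategy nor its value depends on $s$. The cost of implementing that strategy does.
\end{example}

\begin{example}[All Exponents]\label{ex:exponents}
Let $d=1$, $\sC=[0,1]$, $q\in[2,\infty)$ and
\[
 \Theta=\Big\{\Big(\tfrac12+t+s,\ \frac{1+4t}{1-p},\ 0\Big):\ |t|^q\le s\le8^{-q}\Big\}.
\]
Then $g^\theta(y)=\frac12y(1-y)+y(s-t(2y-1))$. Hence $\hy=\frac12$ and
\[
 f(y)=\tfrac12(y-\tfrac12)^2+y\max_{|t|\le1/8}\{t(2y-1)-|t|^q\},
\]
which is comparable to $|y-\frac12|^{q/(q-1)}$. Theorem~\ref{th:rates}(ii) yields $\ell(\eps)\asymp\eps^{q/(2q-1)}$. Taking instead $s=0$ and $|t|\le1/8$ gives the exponent $1/2$. Thus every exponent in $[1/2,2/3]$ occurs.

For $q=2$ we have $\Theta^*=\{\hat\theta\}$ and $f''(\hy)=2$, whereas $(f^{\hat\theta})''=1$. In dimension one, the constant in Theorem~\ref{th:rates}(iv) is proportional to $G^{1/3}$, by scaling $\psi$. So the loss is asymptotically $2^{1/3}$ times the loss in the worst-case L\'evy model of the frictionless problem, although that model is unique and $g$ is smooth near $\hy$.
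\end{example}

\section{The Local Analysis}\label{se:local}

From now on, $C$ denotes constants that depend only on $d,p,T,\Theta,\sC,\kappa$ and may change from line to line. We have
\[
 \nabla^2f^\theta(y)=(1-p)\Big(c+\int(1+y^\top z)^{p-2}zz^\top F(dz)\Big).
\]
After decreasing $\kappa$, it follows from Assumption~\ref{as} and~\eqref{eq:saddle} that, on $\Theta\times\sC$,
\begin{gather}
 \kappa I\le c\le CI,\qquad |f^\theta|+|\nabla f^\theta|\le C,\qquad 2\kappa I\le\nabla^2f^\theta\le CI,\label{eq:basic}\\
 f^\theta(\hy)\le0,\qquad f^{\hat\theta}(y)\ge\kappa|y-\hy|^2.\label{eq:growth}
\end{gather}
The functions $f^\theta(y)$ and $\nabla f^\theta(y)$ are affine in $\theta$ and jointly continuous. Indeed, after division by $|z|^2\wedge1$, their integrands are continuous on $\overline J\setminus\{0\}$ and bounded by $C(1+|z|)$. No measure $(|z|^2\wedge1)F(dz)$ charges the origin, and the second moments are bounded. Dini's theorem also gives
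\begin{equation}\label{eq:dini}
 \lim_{r\downarrow0}\ \sup_{\Theta}\int_{|z|\le r}|z|^2F(dz)=0.
\end{equation}

The map $\theta\mapsto(b,c,(|z|^2\wedge1)F)$ identifies $\Theta$ with a compact, convex, metrizable subset of a locally convex space. Every probability on such a set has a barycenter in the set. The barycenter depends continuously on the probability, and Jensen's inequality holds for continuous convex functions. Finally, we shall use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{eq:CS}
 Q^{-1}\ge\frac{vv^\top}{v^\top Qv}\qquad\text{for $Q$ positive definite and }v\ne0.
\end{equation}

Fix $y_0\in\sC$ and $r_0>0$ with $y_0+2r_0K\subseteq\sC$. Then $\varphi_0(\eta)=y_0^\top\eta+r_0|\eta|^2/2$ is in $\Phi$.

\begin{lemma}\label{le:apriori}
For $\varphi\in\Phi$, $\eta\in K$ and $r\ge0$,
\begin{gather}
 |\nabla\varphi(\eta)-\hy|^2+\eps\tr\big(\Pi\,\nabla^2\varphi(\eta)^{-1}\Pi\big)\le CH_\eps(\varphi),\label{eq:apriori}\\
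 H_\eps(\varphi)\le H_{(1+r)\eps}(\varphi)\le(1+Cr)H_\eps(\varphi).\label{eq:stable}
\end{gather}
Moreover, Theorem~\ref{th:rates}\textup{(i)} holds.
\end{lemma}

\begin{proof}
Choosing $\theta=\hat\theta$ in the definition of $H_\eps$ gives~\eqref{eq:apriori}. Since $c\le CI$, this implies~\eqref{eq:stable}.

Choose $i$ with $\Pi e_i\ne0$ and write $H=H_\eps(\varphi)$. By~\eqref{eq:CS} and~\eqref{eq:apriori}, we have $\partial_{ii}\varphi\ge\eps/(CH)$ on $K$. Thus
\[
 \frac{\eps}{CH}\le\partial_i\varphi(e_i)-\partial_i\varphi(0)\le C\sqrt H,
\]
and $H\ge\eps^{2/3}/C$.

For $t\in(0,1]$, the function $\varphi^t(\eta)=(1-t)\hy^\top\eta+t\varphi(\eta)$ is in $\Phi$. Convexity and $f^\theta(\hy)\le0$ give $H_{t^2\eps}(\varphi^t)\le tH_\eps(\varphi)$. Hence $\lambda(\eps)/\sqrt\eps$ is nondecreasing in $\eps$. As $\lambda(1)\le H_1(\varphi_0)<\infty$, the remaining claims follow.
\end{proof}

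In particular, $\eps^{3/4}=o(\lambda(\eps))$, and $\lambda(\eps')\sim\lambda(\eps)$ whenever $\eps'\sim\eps$. We use both facts repeatedly. The next lemma corrects a function that violates the constraint slightly.

\begin{lemma}\label{le:repair}
Let $\psi\in\Phi_0$, $\eps\le1$, $h\ge0$ and $0<\delta\le r_0$. Suppose that for each $\eta\in K$ there is $y\in\sC$ with $|\nabla\psi(\eta)-y|\le\delta$ and
\[
 f^\theta(y)+\frac\eps2\tr\big(a^\theta\,\nabla^2\psi(\eta)^{-1}\big)\le h\qquad\text{for all }\theta\in\Theta.
\]
Then there is $\varphi\in\Phi$ with $\nabla^2\varphi\ge\delta I$ on $K$ and $H_\eps(\varphi)\le h+C\delta$.
\end{lemma}

\begin{proof}
Let $t=\delta/r_0$ and $\varphi=(1-t)\psi+t\varphi_0$. Then $\nabla^2\varphi\ge\delta I$ and $\nabla\varphi(\eta)=(1-t)y+ty'$, where
\[
 y'=y_0+r_0\eta+\frac{1-t}{t}(\nabla\psi(\eta)-y)\in y_0+2r_0K\subseteq\sC.
\]
Thus $\varphi\in\Phi$. The map $(y,Q)\mapsto f^\theta(y)+\frac\eps2\tr(a^\theta Q^{-1})$ is convex, and its value at $(y',r_0I)$ is at most $C$. Therefore $H_\eps(\varphi)\le(1-t)h+Ct$.
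\end{proof}

Applying this with $\delta=\eps^{3/4}$ to near-minimizers of $H_\eps$ gives the functions $\varphi_\eps$ of Theorem~\ref{th:main}(ii).

We turn to the dual of the local problem. Let $\cU_0$ be the convex set of all $u=(\theta,\beta,\Gamma,A)$ with $\theta\in\Theta$, $\beta\in\R^d$ and $\Gamma,A\in\R^{d\times d}$ such that
\[
 \begin{pmatrix}c&\Gamma\\ \Gamma^\top&A\end{pmatrix}\quad\text{is symmetric and positive semidefinite.}
\]
This implies $|\Gamma|^2\le C\tr A$. In Section~\ref{se:lower}, $\beta$ and $A$ will be the drift and the diffusion matrix of a process $\eps\eta$, and $\Gamma$ will be its covariation rate with $X$. Define
\begin{equation}\label{eq:D}
 D(\theta,\beta)=\max_{y\in\sC}\{-f^\theta(y)-\beta^\top(y-\hy)\}.
\end{equation}
This function is continuous and convex. By~\eqref{eq:growth}, it is nonnegative and $D(\hat\theta,0)=0$.

\begin{proposition}\label{pr:dual}
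Let $r\in(0,1/2)$, let $\eps$ be small enough depending on $r$, and write $\lambda=\lambda(\eps)$. There are a probability $\rho$ on $K$ and a bounded Borel map $(\theta,\beta,\Gamma,A):K\to\cU_0$ such that
\begin{gather}
 \int\Big[\beta^\top\nabla\psi+\frac1{2\eps}\tr(A\nabla^2\psi)\Big]d\rho=0\qquad\text{for all }\psi\in C^2(\R^d),\label{eq:stat}\\
 D(\theta,\beta)+|\tr(\Pi\Gamma)|\le\lambda/r,\qquad \tr A\le\lambda\eps^{1/4},\label{eq:bounded}\\
 \int\big[\tr(\Pi\Gamma)-D(\theta,\beta)\big]d\rho\ge(1-Cr)\lambda.\label{eq:payoff}
\end{gather}
\end{proposition}

\begin{proof}
Set $\delta=\eps^{3/4}$. For $u\in\cU_0$, $\eta\in K$ and $\psi\in C^2(\R^d)$, define
\begin{align*}
 \Psi(u)&=rD(\theta,\beta)+r|\tr(\Pi\Gamma)|+\delta|\beta|+\frac\delta\eps\tr A,\\
 h_\psi(\eta,u)&=\tr(\Pi\Gamma)-D(\theta,\beta)-\beta^\top\nabla\psi(\eta)-\frac1{2\eps}\tr(A\nabla^2\psi(\eta)).
\end{align*}
As functions of $u$, the first is convex and the second is concave. Both vanish at $\hat u=(\hat\theta,0,0,0)$. The set $\cU=\{\Psi\le\lambda\}$ is convex and compact, and its elements satisfy~\eqref{eq:bounded}. We claim that
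\begin{equation}\label{eq:claim}
 h:=\max_{K\times\cU}h_\psi\ge(1-Cr)\lambda\qquad\text{for every }\psi\in C^2(\R^d).
\end{equation}

\emph{Step 1: removing the bounds on $u$.} We have $h\ge0$, and we may assume $h\le\lambda$. If $\Psi(u)>\lambda$, let $t=\lambda/\Psi(u)$. Then $\hat u+t(u-\hat u)\in\cU$, so concavity gives $t\,h_\psi(\eta,u)\le h\le\lambda$, that is, $h_\psi(\eta,u)\le\Psi(u)$. Consequently $h_\psi\le h+\Psi$ on $K\times\cU_0$. Written out at a fixed $\eta\in K$, this says that for all $u\in\cU_0$,
\begin{multline}\label{eq:all}
 \tr(\Pi\Gamma)-r|\tr(\Pi\Gamma)|-\frac1{2\eps}\tr\big(A(\nabla^2\psi+2\delta I)\big)\\
 -(1+r)D(\theta,\beta)-\beta^\top\nabla\psi-\delta|\beta|\ \le\ h.
\end{multline}

\emph{Step 2: choosing $u$.} Taking $u=(\hat\theta,0,0,A)$ with arbitrary $A\ge0$ shows that $\nabla^2\psi+2\delta I\ge0$. So $Q=\nabla^2\psi+3\delta I$ is positive definite, and~\eqref{eq:all} remains true with $Q$ in place of $\nabla^2\psi+2\delta I$.

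Let $x=\hy+\nabla\psi/(1+r)$, and let $y$ be the Euclidean projection of $x$ onto $\sC$. For $\theta\in\Theta$ and $s\ge0$, take $\beta=-\nabla f^\theta(y)-s(x-y)$. Since $x-y$ is in the normal cone of $\sC$ at $y$, the maximum in~\eqref{eq:D} is attained at $y$. Hence
\[
 -(1+r)D(\theta,\beta)-\beta^\top\nabla\psi=(1+r)\big[f^\theta(y)+\nabla f^\theta(y)^\top(x-y)+s|x-y|^2\big].
\]
Taking $\Gamma=A=0$ and letting $s\to\infty$ in~\eqref{eq:all} gives $|x-y|\le\delta$. Now take
\[
 s=0,\qquad\Gamma=(1-r)\eps\,c\,\Pi Q^{-1},\qquad A=\Gamma^\top c^{-1}\Gamma.
\]
Then $\tr(\Pi\Gamma)=(1-r)\eps\tr(a^\theta Q^{-1})\ge0$ and $\tr(AQ)=(1-r)^2\eps^2\tr(a^\theta Q^{-1})$. We obtain
\begin{equation}\label{eq:almost}
 (1+r)f^\theta(y)+(1-r)^2\frac\eps2\tr(a^\theta Q^{-1})\le h+C\delta\qquad\text{for all }\theta\in\Theta.
\end{equation}

\emph{Step 3: comparison with $\lambda$.} Define
\[
 \psi_1(\eta)=\hy^\top\eta+\frac{\psi(\eta)+\frac32\delta|\eta|^2}{1+r},\qquad
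 \eps_1=\Big(\frac{1-r}{1+r}\Big)^2\eps .
\]
Then $\nabla^2\psi_1=Q/(1+r)$ and $|\nabla\psi_1-y|\le C\delta$. Divide~\eqref{eq:almost} by $1+r$ and apply Lemma~\ref{le:repair} to $\psi_1$ and $\eps_1$. This yields $\lambda(\eps_1)\le h+C\delta$. By~\eqref{eq:stable}, we have $\lambda\le(1+Cr)\lambda(\eps_1)$. Since $\delta\le r\lambda$ for small $\eps$, the claim~\eqref{eq:claim} follows.

\emph{Step 4: separation.} The functions $h_\psi$ form an affine subspace of $C(K\times\cU)$. By~\eqref{eq:claim}, it does not meet the open convex set of functions that are everywhere smaller than $(1-Cr)\lambda$. The Hahn--Banach and Riesz theorems give a probability $m$ on $K\times\cU$ with $\int h_\psi\,dm\ge(1-Cr)\lambda$ for all $\psi$. The part of this integral that is linear in $\psi$ is bounded below, so it vanishes. Thus~\eqref{eq:stat} and~\eqref{eq:payoff} hold with $m$ in place of $\rho$.

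Let $\rho$ be the first marginal of $m$, and let $(\theta,\beta,\Gamma,A)(\eta)\in\cU$ be the barycenter of the conditional law of $u$ given $\eta$. Then~\eqref{eq:stat} is preserved by linearity, and~\eqref{eq:payoff} by Jensen's inequality.
\end{proof}

The explicit formulas rest on the following one-dimensional computation.

\begin{lemma}\label{le:oned}
Let $\mathcal I$ be an interval and $\Theta'\subseteq\Theta$ compact. Let $k_\theta(x)$ be continuous on $\Theta'\times\mathcal I$ and convex in $x$, and let $\sigma_\theta>0$ be continuous. Set $m_h(x)=\min_{\theta\in\Theta'}(h-k_\theta(x))^+/\sigma_\theta^2$. Then
\[
 \inf_\chi\ \max_{|t|\le1,\,\theta\in\Theta'}\Big\{k_\theta(\chi'(t))+\frac{\eps\sigma_\theta^2}{2\chi''(t)}\Big\}
 =\inf\Big\{h:\int_{\mathcal I}m_h\,dx>\eps\Big\},
\]
where $\chi\in C^2([-1,1])$ is subject to $\chi''>0$ and $\chi'\in\mathcal I$.
\end{lemma}

\begin{proof}
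If the maximum equals $h$, then $m_h(\chi')\chi''\ge\eps/2$. Integration gives $\int m_h\ge\eps$, and hence $\int m_{h'}>\eps$ for all $h'>h$.

Conversely, let $\int m_h>\eps$. The function $m_h$ is continuous, and $\{m_h>0\}$ is an interval. Choose a compact subinterval $[x_1,x_2]$ on which $m_h$ has integral $\eps$. Let $\chi'$ be the inverse of $x\mapsto-1+\frac2\eps\int_{x_1}^xm_h$. Then $m_h(\chi')\chi''=\eps/2$, so the maximum is at most $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rates}]
Part (i) was proved in Lemma~\ref{le:apriori}.

(ii) If the ball with center $y$ and radius $\delta$ lies in $\sC$, then $\varphi(\eta)=y^\top\eta+\delta|\eta|^2/(2\sqrt d)$ has its gradient in that ball. Hence $\lambda(\eps)\le\omega(\delta)+C\eps/\delta$.

Conversely, let $\varphi\in\Phi$ and $H=H_\eps(\varphi)$. As $\Pi$ is invertible, \eqref{eq:apriori} gives $\nabla^2\varphi\ge\delta I$ with $\delta=\eps/(CH)$. Thus $v^\top\nabla\varphi(v)\ge v^\top\nabla\varphi(0)+\delta$ for every unit vector $v$. The closed convex set $\{y\in\sC:f(y)\le H\}$ contains $\nabla\varphi(K)$. Comparing support functions, we see that it contains the ball of radius $\delta$ around $\nabla\varphi(0)$. Therefore $\omega(\delta)+\eps/\delta\le CH$.

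(iii) Apply Lemma~\ref{le:oned} with $k_\theta=f^\theta$ and $\sigma_\theta^2=a^\theta=c\,\hy^2(1-\hy)^2$. The integral vanishes for $h\le0$. For $h\ge0$ it is continuous, strictly increasing and unbounded.

(iv) Let $\hat c$ be the diffusion matrix of $\hat\theta$, and let $r\in(0,1)$. The set $\Theta_r$ of triplets with $(1-r)\hat c\le c\le(1+r)\hat c$ is a neighborhood of $\Theta^*$ in $\Theta$. By compactness, $f^\theta(y)$ has a negative upper bound for $\theta\notin\Theta_r$ and $y$ near $\hy$. Note also that $G$ is positive definite by~\eqref{eq:growth}. Write $\varphi(\eta)=\hy^\top\eta+\eps^{1/3}\psi(\eta)$.

For fixed $\psi\in\Phi_0$ and small $\eps$, we have $\varphi\in\Phi$, and only $\theta\in\Theta_r$ matters in $H_\eps(\varphi)$. Using $f^\theta\le f$ gives the upper bound, up to a factor $1+r$.

For the lower bound, let $\varphi\in\Phi$ satisfy $H_\eps(\varphi)\le2\lambda(\eps)$. Then $\nabla\varphi\to\hy$ uniformly by~\eqref{eq:apriori}. For each $\eta$, choose $\theta$ with $f^\theta(\nabla\varphi(\eta))=f(\nabla\varphi(\eta))\ge0$. This $\theta$ is in $\Theta_r$ when $\eps$ is small, which gives the lower bound up to a factor $1-r$. Let $r\downarrow0$.
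\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sqrt}]
(i) Write $\varphi(\eta)=\hy^\top\eta+\sqrt\eps\,\psi(\eta)$. For $\theta\in\Theta^*$, convexity gives $f^\theta(\nabla\varphi)\ge-\sqrt\eps\,\nabla g^\theta(\hy)^\top\nabla\psi$. So $\lambda(\eps)/\sqrt\eps$ is at least the right-hand side of~\eqref{eq:star}. Conversely, for fixed $\psi\in\Phi_0$ and small $\eps$, we have $\varphi\in\Phi$ and
\[
 \frac{H_\eps(\varphi)}{\sqrt\eps}=\max_{K\times\Theta}\Big\{\frac{f^\theta(\hy)}{\sqrt\eps}-\nabla g^\theta(\hy)^\top\nabla\psi+\tfrac12\tr\big(a^\theta(\nabla^2\psi)^{-1}\big)\Big\}+O(\sqrt\eps).
\]
The continuous function $\theta\mapsto f^\theta(\hy)\le0$ vanishes exactly on $\Theta^*$. By compactness, the expression converges to the maximum in~\eqref{eq:star}.

(iii) We show that~\eqref{eq:star} equals the problem of Lemma~\ref{le:oned} with
\[
 \Theta'=\Theta^*,\quad \mathcal I=\R,\quad \eps=1,\quad k_\theta(x)=s_\theta x,\quad \sigma_\theta^2=v^\top a^\theta v.
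\]
Given $\psi$, let $\chi(t)=\psi(tv)$. By~\eqref{eq:CS}, $\tr(a^\theta\nabla^2\psi(tv)^{-1})\ge\sigma_\theta^2/\chi''(t)$. Hence $\lambda_*$ is at least the one-dimensional value.

Given $\chi$, extend it to $\R$, choose $i$ with $|v_i|=1$, and put
\[
 t(\eta)=v_i\eta_i,\qquad\psi_n(\eta)=\chi(t(\eta))+n|\eta-t(\eta)v|^2.
\]
Then $\psi_n\in\Phi_0$ and $v^\top\nabla\psi_n(\eta)=\chi'(t(\eta))$. As $n\to\infty$, we have $\nabla^2\psi_n(\eta)^{-1}\to vv^\top/\chi''(t(\eta))$ uniformly on $K$. This gives the reverse inequality.

Finally, $s_{\hat\theta}=0$, so $m_h=0$ for $h\le0$. For $h>0$ we have $\int m_h=h^2\int m_1$, and the formula follows.

(ii) If $\theta_\pm$ exist, write their gradients as $\mp sv$ with $s>0$ and $|v|_\infty=1$. Restrict the maximum in~\eqref{eq:star} to $\Theta'=\{\theta_+,\theta_-\}$ and argue as in the first half of (iii). Now $m_h=0$ for $h\le0$ and $\int m_1<\infty$, so $\lambda_*>0$.

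Suppose that no such pair exists. The set $\cV=\{\nabla g^\theta(\hy):\theta\in\Theta^*\}$ is convex and compact, and it contains $\nabla g^{\hat\theta}(\hy)=0$. If $\sum_kt_kv_k=0$ is a convex combination of points in $\cV$ with all $t_k>0$, then both $t_kv_k$ and $-t_kv_k$ are in $\cV$, and so $\Pi v_k=0$. For $t>0$, the point $(0,t)$ therefore lies outside the convex hull of the compact set
\[
 \{(v,s):\ v\in\cV,\ 0\le s\le|\Pi^2v|_1/t\}.
\]
This set contains $(0,0)$, so a strictly separating hyperplane is not vertical. We obtain $m\in\R^d$ with $|\Pi^2v|_1/t\le m^\top v+t$ for all $v\in\cV$. Let $Q=\Pi^2/t+tI$ and $\psi(\eta)=m^\top\eta+\frac12\eta^\top Q\eta$. Then $-v^\top\nabla\psi\le Ct$ on $K$ for all $v\in\cV$, and $\tr(\Pi Q^{-1}\Pi)\le d\,t$. Hence $\lambda_*\le Ct$ for every $t>0$.
\end{proof}

\section{Proofs of the Upper Bounds}\label{se:upper}

The first two lemmas will also be used in Section~\ref{se:lower}. They hold on any filtered probability space satisfying the usual conditions on which $X$ has differential characteristics $\theta_t=(b_t,c_t,F_t)\in\Theta$. Let $\tilde\mu$ be the compensated jump measure of $X$. Let $\eps$ be small, and let $N$ be a strategy with $W,W_->0$ and $\pi\in\sC$.

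In the absence of trading, a jump $z$ moves the weights from $y$ to $y+j(y,z)$, where
\[
 j(y,z)=\frac{\Pi(y)z}{1+y^\top z},\qquad y_i+j_i(y,z)=\frac{y_i(1+z_i)}{1+y^\top z}.
\]
Assumption~\ref{as}(iii) gives $|j(y,z)|\le C(|z|\wedge1)$ on $\sC\times J$. We write $\pi^\circ=\pi_-+j(\pi_-,\Delta X)$ for the weights after the price move and before the trade. Define
\begin{align*}
 Z&=\log\cE\Big(\int\pi_-^\top dX\Big),\\
 Y&=\int b^Ydt+\int\Pi(\pi_-)\,dX^c+\iint j(\pi_-,z)\,\tilde\mu(dt,dz),
\end{align*}
where $b^Y=\Pi(\pi_-)(b-c\pi_-)+\int[j(\pi_-,z)-\Pi(\pi_-)z]F(dz)$. Note that $|b^Y|\le C$.

\begin{lemma}\label{le:reduction}
There are a process $L$ of finite variation and an increasing process $\Lambda$, both starting at zero, such that $\Delta L=\pi-\pi^\circ$ and
\begin{gather*}
 \log W=\log W_0+Z-\Lambda,\qquad\pi=\pi_0+Y+L,\\
 (1-C\eps)\,\eps\,|dL|_1\le d\Lambda\le(1+C\eps)\,\eps\,|dL|_1 .
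\end{gather*}
Moreover, $(1-C\eps)x_0\le W_0\le x_0$. Every point of $\sC$ can be reached from $\pi^\circ$ by a unique trade, and this trade leaves the wealth positive.
\end{lemma}

\begin{proof}
Let $V^i=N^iS^i$ and $dR^i=S^idN^i$. Then
\[
 dV^i=V^i_-\,dX^i+dR^i,\qquad dW=V_-^\top dX-\eps|dR|_1.
\]
At a jump time, let $W^\circ=W_-(1+\pi_-^\top\Delta X)$ and $e=\Delta R/W^\circ$. Then $W=W^\circ(1-\eps|e|_1)$ and $\pi=(\pi^\circ+e)/(1-\eps|e|_1)$. It\^o's formula for $\log W$ and $V/W$ now gives the two decompositions, with
\begin{align*}
 \Delta\Lambda&=-\log(1-\eps|e|_1),&\Delta L&=e+\eps|e|_1\pi,\\
 d\Lambda^c&=\eps|dR^c|_1/W,&dL^c&=(dR^c+\eps\pi|dR^c|_1)/W.
\end{align*}
Since $\pi$ and $\pi^\circ$ are bounded, $|e|_1\le C$, and the inequalities follow. Given a target $\pi\in\sC$, the equation $e=\pi-\pi^\circ-\eps|e|_1\pi$ has a unique solution by contraction, and this solution is bounded. The trade at time zero is the case $\pi^\circ=0$.
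\end{proof}

The next lemma is a perturbed form of the martingale in~\cite[Lemma~5.1]{NN18}.

\begin{lemma}\label{le:mart}
Let $\zeta=\int\alpha\,dt+\zeta^c+\iint\gamma\,d\tilde\mu$. Here $\alpha$ and $\gamma$ are predictable, $\alpha$ is bounded, $|\gamma_t(z)|\le C\eps(|z|\wedge1)$, and $\zeta^c$ is a continuous local martingale from zero with $d\langle\zeta^c\rangle\le q^2dt$ for a process $0\le q\le1$. Then there is a process $\fg$ with
\[
 |\fg_t-g^{\theta_t}(\pi_{t-})-\alpha_t|\le C(q_t+\eps)
\]
such that $\Xi=Z_T+\zeta_T-\int_0^T\fg_t\,dt$ satisfies
\begin{equation}\label{eq:Xi}
 E[U(xe^\Xi)]=U(x)\quad\text{for all }x>0,\qquad E[e^{2p\Xi}]\le C.
\end{equation}
The constants do not depend on the bound for $\alpha$.
\end{lemma}

\begin{proof}
For $p=0$, take $\fg=g^\theta(\pi_-)+\alpha$. Then $Z+\zeta-\int\fg\,dt$ is a local martingale. Its predictable quadratic variation is bounded, because $|\log(1+y^\top z)|\le C|z|$ on $\sC\times J$. So it is a martingale.

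For $p\ne0$, take
\begin{multline*}
 \fg=g^\theta(\pi_-)+\alpha+p\frac{d\langle Z^c,\zeta^c\rangle}{dt}+\frac p2\frac{d\langle\zeta^c\rangle}{dt}\\
 +\int\Big[(1+\pi_-^\top z)^p\,\frac{e^{p\gamma(z)}-1}p-\gamma(z)\Big]F(dz).
\end{multline*}
The bracket terms are bounded by $Cq$. Since $|(1+y^\top z)^p-1|\le C|z|$, the last integrand is bounded by $C\eps|z|^2$. By It\^o's formula, $M=\exp(p(Z+\zeta-\int\fg\,dt))$ is the stochastic exponential of the local martingale
\[
 p(Z^c+\zeta^c)+\iint\big[(1+\pi_-^\top z)^pe^{p\gamma}-1\big]d\tilde\mu .
\]
The predictable quadratic variation of the latter has a density bounded by $C$. Localization and Gronwall's lemma show that $M$ is a martingale with $E[M_T^2]\le C$. This is~\eqref{eq:Xi}.
\end{proof}

In the following proofs, all $o(\cdot)$ and $O(\cdot)$ bounds are deterministic and uniform over the models and strategies under consideration.

\begin{proposition}\label{pr:upper}
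For small $\eps$, the strategy of Theorem~\ref{th:main}\textup{(ii)} is in $\cA_\eps$, and
\[
 \inf_{P\in\fP}E^P[U(W_T)]\ge U\big(x_0e^{T(g^*-\lambda(\eps)(1+o(1)))}\big).
\]
\end{proposition}

\begin{proof}
Write $\varphi=\varphi_\eps$, $\lambda=\lambda(\eps)$, $r=\sqrt\eps$ and $\eps'=\eps/(1-2r)$.

\emph{Step 1: admissibility.} The strategy is defined pathwise from $S$, and its trading times are stopping times for every usual augmentation. Each trade ends in the compact set $\nabla\varphi((1-r)K)$, which has positive distance from the complement of the open set $\nabla\varphi(\Int K)$. So between two trades, some price has to change by a fixed positive percentage. As $S$ is c\`adl\`ag with $S,S_->0$, there are finitely many trades on $[0,T]$. Both $\pi$ and $\pi_-$ stay in $\nabla\varphi(K)\subseteq\sC$. The wealth and its left limits stay positive by Assumption~\ref{as}(iii) and Lemma~\ref{le:reduction}.

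\emph{Step 2: a potential that pays for the trades.} Let
\[
 w(y)=\eps'\max_{\eta\in K}\{\eta^\top y-\varphi(\eta)\},\qquad y\in\R^d.
\]
This function is convex, and Lipschitz for $|\cdot|_1$ with constant $\eps'$. On $\nabla\varphi(K)$ it agrees with a $C^2$ function, obtained by using a slightly larger cube. We write $\nabla w$ and $\nabla^2w$ for the derivatives of that function. At $y=\nabla\varphi(\eta)$ they are $\eps'\eta$ and $\eps'\nabla^2\varphi(\eta)^{-1}$.

Consider a trade from $\pi^\circ$ to $\pi=\nabla\varphi(\eta)$. The optimality of $\eta$ in $(1-r)K$ gives $\eta^\top(\pi^\circ-\pi)=(1-r)|\pi^\circ-\pi|_1$. Hence, for small $\eps$,
\[
 w(\pi^\circ)-w(\pi)\ge\eps'(1-r)|\Delta L|_1\ge(1+r)\,\eps\,|\Delta L|_1\ge\Delta\Lambda.
\]
Define
\[
 \zeta_t=w(\pi_0)-w(\pi_t)+\sum_{0<s\le t}\big(w(\pi_s)-w(\pi^\circ_s)\big).
\]
Then $-\Lambda_T\ge\zeta_T-C\eps$, and so
\begin{equation}\label{eq:logLower}
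 \log W_T\ge\log x_0+Z_T+\zeta_T-C\eps.
\end{equation}
By It\^o's formula, $\zeta$ has the form of Lemma~\ref{le:mart}, with $q\le C\eps$, $\gamma=w(\pi_-)-w(\pi_-+j(\pi_-,z))$ and
\begin{equation}\label{eq:alpha}
 \alpha=-\nabla w(\pi_-)^\top b^Y-\tfrac12\tr\big(\Pi(\pi_-)c\,\Pi(\pi_-)\nabla^2w(\pi_-)\big)-\int B(\pi_-,z)F(dz).
\end{equation}
Here $B(y,z)=w(y+j)-w(y)-\nabla w(y)^\top j$ with $j=j(y,z)$.

\emph{Step 3: estimating the drift.} The first term in~\eqref{eq:alpha} is $O(\eps)$. For $\eta\in K$, let $R_\eta$ be the symmetric square root of $\eps'\nabla^2\varphi(\eta)^{-1}$. Let $y\in\nabla\varphi(K)$. The bound $\nabla^2\varphi\ge\eps^{3/4}I$ and~\eqref{eq:apriori} give
\[
 |R_\eta|^2\le C\eps^{1/4},\qquad|R_\eta\Pi|^2\le C\lambda,\qquad|\Pi(y)-\Pi|^2\le C\lambda.
\]
It follows that
\begin{equation}\label{eq:freeze}
 |R_\eta\Pi(y)|^2\le C\lambda,\qquad|R_\eta\Pi(y)c^{1/2}|^2=|R_\eta\Pi c^{1/2}|^2+O(\lambda\eps^{1/8}).
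\end{equation}
Thus we may replace $\Pi(\pi_-)$ by $\Pi$ in the second term of~\eqref{eq:alpha}, with an error $o(\lambda)$.

For the third term, let $y=\nabla\varphi(\eta)$ and $j\neq0$. Then
\[
 B(y,z)=\eps'\max_{\eta+v\in K}\Big\{v^\top j-\int_0^1(1-s)\,v^\top\nabla^2\varphi(\eta+sv)v\,ds\Big\}.
\]
Let $m=\max_Kj^\top(\nabla^2\varphi)^{-1}j$. By~\eqref{eq:CS}, the integral is at least $(v^\top j)^2/(2m)$. Hence $B\le\eps'm/2\le C\lambda|z|^2$ by~\eqref{eq:freeze}. The Lipschitz property also gives $B\le C\eps|z|$. Splitting the integral at $|z|=s:=\sqrt{\eps/\lambda}$ and using~\eqref{eq:dini}, we get
\[
 \int B(y,z)F(dz)\le C\lambda\int_{|z|\le s}|z|^2F(dz)+\frac{C\eps}s=o(\lambda).
\]

Altogether, the process $\fg$ of Lemma~\ref{le:mart} satisfies
\[
 \fg\ge g^*-H_{\eps'}(\varphi)-o(\lambda)=g^*-\lambda(1+o(1)),
\]
where we used~\eqref{eq:stable}. The result follows from~\eqref{eq:logLower} and~\eqref{eq:Xi}.
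\end{proof}

Against L\'evy laws, the investor can make the linear part of the loss cancel along every path.

\begin{proposition}\label{pr:levy}
If $\hy\in\Int\sC$, then $\ell_L(\eps)\le C\eps^{2/3}$ for small $\eps$.
\end{proposition}

\begin{proof}
Let $\delta=\eps^{1/3}$, so that $\hy+3\delta K\subseteq\sC$ for small $\eps$. The strategy uses a vector of signs $s_t\in\{-1,1\}^d$, initially $(1,\dots,1)$, and the target $m_t=\hy+2\delta s_t$. Let $I_t=\int_0^t(\pi_u-\hy)\,du$. We flip the $i$th sign whenever $s^iI^i$ reaches $\delta^2$. We trade to the current target at time zero, at each flip, and whenever $|\pi^\circ-m_-|_\infty\ge\delta$.

By construction, $\delta\le s^i(\pi^i-\hy^i)\le3\delta$. Hence $|I_t|_\infty\le\delta^2$ for all $t$, and two flips of the same sign are at least $\delta/3$ apart. There are thus at most $C/\delta$ flips. The strategy is admissible as in Step~1 above.

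Let $w(x)=6\sqrt d\,\eps\,(\sqrt{\delta^2+|x|^2}-\delta)$. Then $w\ge0=w(0)$, $|\nabla w|\le C\eps$ and $|\nabla^2w|\le C\delta^2$. Moreover, $w(x)\ge2\eps|x|_1$ for $|x|\ge\delta$. By Lemma~\ref{le:reduction}, each trade after time zero satisfies $\Delta\Lambda\le w(\pi^\circ-m_-)$, with an additional $C\eps\delta$ at a flip. Define $\zeta$ by
\[
 -\zeta_t=w(\pi_t-m_t)+\sum_u w(\pi^\circ_u-m_{u-}),
\]
where the sum is over the trading times in $(0,t]$. Then $\Lambda_T\le-\zeta_T+C\eps$, so~\eqref{eq:logLower} holds.

Since $\pi=m$ after each trade, $-\zeta$ accumulates just the changes of $w(\pi-m)$ caused by price moves. It\^o's formula gives~\eqref{eq:alpha} for the function $w(\cdot-m_-)$. Thus Lemma~\ref{le:mart} applies with $|\alpha|\le C\delta^2$ and $q\le C\eps$. Under the L\'evy law with triplet $\theta$, \eqref{eq:saddle} and~\eqref{eq:basic} yield
\[
 \int_0^T\fg_t\,dt\ge Tg^*+\nabla g^\theta(\hy)^\top I_T-C\delta^2\ge Tg^*-C\delta^2.
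\]
The claim follows from~\eqref{eq:logLower} and~\eqref{eq:Xi}.
\end{proof}

\section{Proofs of the Lower Bounds}\label{se:lower}

We now construct a model in which no strategy can do substantially better than the one of Proposition~\ref{pr:upper}. We use the superposition principle~\cite[Theorem~2.6]{Fi08}, \cite[Theorem~2.5]{Tr16} in the following form. Let $\cL$ be a diffusion operator on $\R^d$ with bounded Borel coefficients, possibly degenerate, and let $\rho$ be a probability with $\int\cL\psi\,d\rho=0$ for all $\psi\in C_c^2(\R^d)$. Then, on any bounded time interval, the martingale problem for $\cL$ has a continuous solution whose law at every time is $\rho$.

Fix $r\in(0,1/2)$; the $o(\cdot)$ terms may now depend on $r$. Let $\tilde\eps=(1-C\eps)\eps$ be the coefficient in the lower bound of Lemma~\ref{le:reduction}, and write $\lambda=\lambda(\tilde\eps)\sim\lambda(\eps)$. Take $\rho$ and $(\theta,\beta,\Gamma,A)$ from Proposition~\ref{pr:dual}, applied to $\tilde\eps$. Let $n=\lceil\eps^{-1/4}\rceil$ and $t_k=kT/n$.

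\begin{lemma}\label{le:model}
There is a filtered probability space satisfying the usual conditions that carries a predictable $K$-valued process $\eta$, a continuous martingale $B$ and a semimartingale $X$ with the following properties. All coefficients are evaluated at $\eta_t$.
\begin{enumerate}
\item The restrictions of $\eta$ to the intervals $(t_{k-1},t_k]$ are independent, and each $\eta_t$ has law $\rho$. Each restriction extends to a continuous semimartingale on $[t_{k-1},t_k]$ with $\tilde\eps\,d\eta=\beta\,dt+dB$.
\item On $[0,T]$, the differential characteristics of $X$ are $\theta$, and
\[
 d\langle B^i,B^j\rangle=A_{ij}\,dt,\qquad d\langle X^{c,i},B^j\rangle=\Gamma_{ij}\,dt.
\]
\item The law $P_\eps$ of $X$ belongs to $\fP$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $\beta$ and $A$ by zero outside $K$. By~\eqref{eq:stat}, the superposition principle applies to the operator with drift $\beta/\tilde\eps$ and diffusion matrix $A/\tilde\eps^2$. The solution stays in $K$, since it is continuous and its marginals are carried by $K$. Run independent copies on the $n$ intervals, revealing the initial value of the $k$th copy at time $t_{k-1}$. Let $B$ be the concatenation of the martingale parts of $\tilde\eps\eta$. This gives~(i).

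Add an independent Brownian motion $B'$ and set
\[
 X^c=\int\Gamma A^+dB+\int(c-\Gamma A^+\Gamma^\top)^{1/2}dB',
\]
where $A^+$ is the pseudoinverse. The definition of $\cU_0$ implies $\Gamma A^+A=\Gamma$ and $c\ge\Gamma A^+\Gamma^\top$. So $X^c$ is well defined, has diffusion matrix $c$, and has the required covariation with $B$.

There is a Borel map $k(\eta,x)$ such that $F(\eta,\cdot)$ is the image of Lebesgue measure on $\{x\in\R:k(\eta,x)\ne0\}$ under $k(\eta,\cdot)$; see~\cite[Chapter~XIV]{Ja79}. Let $X^d$ be the integral of $k(\eta_t,x)$ against an independent compensated Poisson measure with intensity $dt\,dx$. Then $X=\int b\,dt+X^c+X^d$ satisfies~(ii). After time $T$, continue with an independent L\'evy process with triplet $\hat\theta$. Denote the resulting characteristics by $\theta_t$, $t\ge0$.

For (iii), we pass to the filtration generated by $X$. Equip the product of the sample space and $\R_+$ with the product of the probability and $e^{-t}dt$. Let $\bar\theta$ be the barycenter of the conditional law of $(\theta_t)$ given the predictable $\sigma$-field of that filtration. Then $\bar\theta$ is predictable and $\Theta$-valued. Let $\cL^\theta$ be the generator of the L\'evy process with triplet $\theta$. For $\chi\in C_b^2(\R^d)$, the expression $\cL^\theta\chi(x)$ is bounded, and it is continuous and affine in $\theta$. Hence the conditional expectation of $\cL^{\theta_t}\chi(X_{t-})$ is $\cL^{\bar\theta_t}\chi(X_{t-})$. It follows that $\chi(X)-\int\cL^{\bar\theta_t}\chi(X_{t-})\,dt$ is a martingale in the filtration of $X$. By~\cite[Theorem~II.2.42]{JS03}, $X$ has the characteristics $\bar\theta$ in that filtration.
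\end{proof}

One may think of $S^i(1-\tilde\eps\eta^i)$ as a shadow price. The process $\eta$ is restarted in order to make its time averages concentrate, since we have no information about its mixing properties.

\begin{proposition}\label{pr:lower}
We have
\[
 \sup_{N\in\cA_\eps^{P_\eps}}E^{P_\eps}[U(W_T^N)]\le U\big(x_0e^{T(g^*-(1-Cr)\lambda+o(\lambda))}\big).
\]
\end{proposition}

\begin{proof}
Composing $N$ with $X$ gives a strategy on the space of Lemma~\ref{le:model}, and its wealth has the same law. We work on that space and write $\xi=\pi-\hy$.

\emph{Step 1: a pathwise bound.} As $|\eta|_\infty\le1$, Lemma~\ref{le:reduction} gives $-d\Lambda\le\tilde\eps\,\eta^\top dL$. On each interval $(t_{k-1},t_k]$, integration by parts yields
\[
 \tilde\eps\,\eta^\top dL=\tilde\eps\,d(\eta^\top\xi)+d\zeta,
\]
where
\[
 d\zeta=-\tilde\eps\,\eta^\top dY-\xi_-^\top(\beta\,dt+dB)-\tr(\Pi(\pi_-)\Gamma)\,dt,\qquad\zeta_0=0.
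\]
The boundary terms add up to at most $Cn\eps\le C\eps^{3/4}=o(\lambda)$. Therefore
\begin{equation}\label{eq:logUpper}
 \log W_T\le\log x_0+Z_T+\zeta_T+o(\lambda).
\end{equation}

\emph{Step 2: a bound for the rate that does not involve the strategy.} Let $\sigma=(\lambda\eps^{1/4})^{1/2}$. By~\eqref{eq:bounded}, $\tr A\le\sigma^2$ and $|\Gamma|\le C\sigma$. Thus Lemma~\ref{le:mart} applies to $\zeta$, with $\gamma=-\tilde\eps\,\eta^\top j(\pi_-,z)$ and
\[
 q\le C(\eps+\sigma|\xi_-|),\qquad\alpha\le-\beta^\top\xi_--\tr(\Pi\Gamma)+C(\eps+\sigma|\xi_-|).
\]
Let $k(y)=-f^\theta(y)-\beta^\top(y-\hy)$ be the function maximized in~\eqref{eq:D}. We obtain
\[
 \fg\le g^*+k(\pi_-)-\tr(\Pi\Gamma)+C(\eps+\sigma|\xi_-|).
\]
Let $y^*$ be the maximizer of $k$ on $\sC$, and let $D=D(\theta,\beta)$. By~\eqref{eq:basic}, $k(y)\le D-\kappa|y-y^*|^2$ on $\sC$. As $k(\hy)\ge0$ and $D\le\lambda/r$, this gives $|y^*-\hy|^2\le C\lambda/r$. Hence, for all $y\in\sC$,
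\begin{align*}
 k(y)+C\sigma|y-\hy|&\le D-\kappa|y-y^*|^2+C\sigma|y-y^*|+C\sigma\sqrt{\lambda/r}\\
 &\le D+C\sigma^2+C\sigma\sqrt{\lambda/r}=D+o(\lambda).
\end{align*}
Define
\[
 \Upsilon=\int_0^T\big[\tr(\Pi\Gamma)-D(\theta,\beta)\big](\eta_t)\,dt.
\]
We have shown that $\int_0^T\fg_t\,dt\le Tg^*-\Upsilon+o(\lambda)$. With $\Xi$ as in Lemma~\ref{le:mart}, \eqref{eq:logUpper} becomes
\begin{equation}\label{eq:final}
 \log W_T\le\log x_0+Tg^*+\Xi-\Upsilon+o(\lambda).
\end{equation}

\emph{Step 3: averaging.} By~\eqref{eq:payoff}, $E[\Upsilon]\ge(1-Cr)T\lambda$. For $p=0$, taking expectations in~\eqref{eq:final} completes the proof.

Let $p\ne0$. By~\eqref{eq:bounded}, $\Upsilon$ is a sum of $n$ independent terms, each bounded by $T\lambda/(rn)$. So $|\Upsilon|\le1$ for small $\eps$, and the variance of $\Upsilon$ is at most $T^2\lambda^2/(r^2n)=o(\lambda^2)$. By~\eqref{eq:Xi} and the Cauchy--Schwarz inequality,
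\[
 E\big[e^{p\Xi}e^{-p(\Upsilon-E[\Upsilon])}\big]=1+o(\lambda).
\]
Since $U$ is increasing and $U(xe^a)=e^{pa}U(x)$, it follows from~\eqref{eq:final} that
\[
 E[U(W_T)]\le U\big(x_0e^{Tg^*-E[\Upsilon]+o(\lambda)}\big)\,(1+o(\lambda)).
\]
The last factor can be absorbed into the exponent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The functions $\varphi_\eps$ were obtained after Lemma~\ref{le:repair}. Proposition~\ref{pr:upper} shows that $\limsup\ell(\eps)/\lambda(\eps)\le1$. Proposition~\ref{pr:lower} shows that $\liminf\ell^*(\eps)/\lambda(\eps)\ge1-Cr$ for every $r\in(0,1/2)$. As $\ell^*\le\ell$, this proves~(i). The worst-case expected utility of the strategy in~(ii) lies between the bound of Proposition~\ref{pr:upper} and $u_\eps$, which proves~(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:levy}]
By Proposition~\ref{pr:levy}, $\ell^*_L(\eps)\le\ell_L(\eps)\le C\eps^{2/3}$. For the lower bound, replace $\Theta$ by $\{\hat\theta\}$. By~\eqref{eq:saddle}, this changes neither $\hy$ nor $g^*$, and the only remaining model is the L\'evy law with triplet $\hat\theta$. Theorems~\ref{th:main}(i) and~\ref{th:rates}(i) show that the loss in this model is at least $\eps^{2/3}/C$. Hence $\ell_L^*(\eps)\ge\eps^{2/3}/C$.
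\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BKN21}
D.~Bartl, M.~Kupper, and A.~Neufeld.
Duality theory for robust utility maximisation.
\emph{Finance Stoch.}, 25(3):469--503, 2021.

\bibitem{CRT17}
J.~Cai, M.~Rosenbaum, and P.~Tankov.
Asymptotic lower bounds for optimal tracking: a linear programming approach.
\emph{Ann. Appl. Probab.}, 27(4):2455--2514, 2017.

\bibitem{CR19}
H.~N. Chau and M.~R\'asonyi.
Robust utility maximisation in markets with transaction costs.
\emph{Finance Stoch.}, 23(3):677--696, 2019.

\bibitem{CSZ13}
J.~H. Choi, M.~S\^irbu, and G.~\v{Z}itkovi\'c.
Shadow prices and well-posedness in the problem of optimal investment and consumption with transaction costs.
\emph{SIAM J. Control Optim.}, 51(6):4414--4449, 2013.

\bibitem{CN23}
D.~Criens and L.~Niemann.
Robust utility maximization with nonlinear continuous semimartingales.
\emph{Math. Financ. Econ.}, 17:499--536, 2023.

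\bibitem{CK96}
J.~Cvitani\'c and I.~Karatzas.
Hedging and portfolio optimization under transaction costs: a martingale approach.
\emph{Math. Finance}, 6(2):133--165, 1996.

\bibitem{DTY20}
S.~Deng, X.~Tan, and X.~Yu.
Utility maximization with proportional transaction costs under model uncertainty.
\emph{Math. Oper. Res.}, 45(4):1210--1236, 2020.

\bibitem{Fi08}
A.~Figalli.
Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients.
\emph{J. Funct. Anal.}, 254(1):109--153, 2008.

\bibitem{FV89}
W.~H. Fleming and D.~Vermes.
Convex duality approach to the optimal control of diffusions.
\emph{SIAM J. Control Optim.}, 27(5):1136--1155, 1989.

\bibitem{Ja79}
J.~Jacod.
\emph{Calcul Stochastique et Probl\`emes de Martingales}.
Lecture Notes in Math.~714. Springer, Berlin, 1979.

\bibitem{JS03}
J.~Jacod and A.~N. Shiryaev.
\emph{Limit Theorems for Stochastic Processes}.
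Springer, Berlin, 2nd edition, 2003.

\bibitem{JS04}
K.~Jane\v{c}ek and S.~E. Shreve.
Asymptotic analysis for optimal investment and consumption with transaction costs.
\emph{Finance Stoch.}, 8(2):181--206, 2004.

\bibitem{JeSt26}
D.~Jelito and \L.~Stettner.
Long-run risk-sensitive portfolio optimisation with proportional transaction costs and log L\'evy asset prices.
\emph{Preprint arXiv:2608.18676}, 2026.

\bibitem{KMK10}
J.~Kallsen and J.~Muhle-Karbe.
On using shadow prices in portfolio optimization with transaction costs.
\emph{Ann. Appl. Probab.}, 20(4):1341--1358, 2010.

\bibitem{KS98}
T.~G. Kurtz and R.~H. Stockbridge.
Existence of Markov controls and characterization of optimal Markov controls.
\emph{SIAM J. Control Optim.}, 36(2):609--653, 1998.

\bibitem{LMK13}
R.~Liu and J.~Muhle-Karbe.
Portfolio selection with small transaction costs and binding portfolio constraints.
\emph{SIAM J. Financial Math.}, 4(1):203--227, 2013.

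\bibitem{Two26}
Long horizon portfolio choice with two illiquid stocks under CRRA utility.
\emph{Preprint arXiv:2612.21561}, 2026.

\bibitem{NN14}
A.~Neufeld and M.~Nutz.
Measurability of semimartingale characteristics with respect to the probability law.
\emph{Stochastic Process. Appl.}, 124(11):3819--3845, 2014.

\bibitem{NN18}
A.~Neufeld and M.~Nutz.
Robust utility maximization with L\'evy processes.
\emph{Math. Finance}, 28(1):82--105, 2018.

\bibitem{PST15}
D.~Possama\"i, H.~M. Soner, and N.~Touzi.
Homogenization and asymptotics for small transaction costs: the multidimensional case.
\emph{Comm. Partial Differential Equations}, 40(11):2005--2046, 2015.

\bibitem{Ro04}
L.~C.~G. Rogers.
Why is the effect of proportional transaction costs $O(\delta^{2/3})$?
In \emph{Mathematics of Finance}, Contemp. Math.~351, pages 303--308. Amer. Math. Soc., Providence, 2004.

\bibitem{SS94}
S.~E. Shreve and H.~M. Soner.
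Optimal investment and consumption with transaction costs.
\emph{Ann. Appl. Probab.}, 4(3):609--692, 1994.

\bibitem{ST13}
H.~M. Soner and N.~Touzi.
Homogenization and asymptotics for small transaction costs.
\emph{SIAM J. Control Optim.}, 51(4):2893--2921, 2013.

\bibitem{Tr16}
D.~Trevisan.
Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients.
\emph{Electron. J. Probab.}, 21, Paper No.~22, 2016.

\end{thebibliography}
\end{document}
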